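# Optimal regret with feedback graphs and switching costs in the square-root regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial online learning with $K$ actions, a directed feedback graph $G$, and a cost $c$ for each change of action. Regret of order $\sqrt T$, up to logarithms, is known to survive switching costs exactly when every two actions are adjacent. We determine the minimax regret of each such graph up to a factor $O(\log\log K)$. Once $T/(1+c)$ exceeds a fixed power of $K$, it is $\sqrt{(1+c)\,T\,\Gamma(G)}$, where $\Gamma(G)$ measures the nearly acyclic subgraphs of $G$. To this accuracy, switching costs multiply the regret of every one of these graphs by $\sqrt{1+c}$, as they do under full information. For the worst graph whose acyclic subgraphs have at most $m$ vertices, the regret is $\Theta(\sqrt{(1+c)T\log K\log(2m)})$ with universal constants. We also find the worst-case rate at all shorter horizons, where a polynomial-time algorithm attains it.

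## 1 Introduction

Repeated decisions, such as posting a price, setting a stock level or choosing which model to deploy, are often modelled as a game against an adversary. Before play begins, the adversary gives each of $K$ actions a loss in $[0,1]$ for each of $T$ rounds. The player picks one action per round, suffers its loss, and pays a Switching Cost (SC) $c\ge0$ whenever the action changes. The regret compares the player's total payment with the loss of the best single action.

A directed graph $G$ describes what the player learns: playing an action reveals the losses of its out-neighbours. The complete graph gives the Expert setting, and the graph with only self-loops gives the Multi-Armed Bandit (MAB). The other graphs form the Partial Information (PI) setting. A basic example is one-sided feedback, where the actions are ordered and each reveals all later ones.

Rangi and Franceschetti (2019) studied the PI setting with SC. For a fixed graph they obtained regret $\tilde O(c^{1/3}\mathrm{mas}(G)^{1/3}T^{2/3})$, where $\mathrm{mas}(G)$ is the largest size of an induced acyclic subgraph. Their lower bound is stated for independence number $\alpha(G)>1$. This left open the graphs with $\alpha(G)=1$, and also whether $\mathrm{mas}(G)$ affects the optimal regret at all.

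Cesa-Bianchi et al. (2026) settled the exponent of $T$. With unit SC and self-loops, it is $1/2$ if $\alpha(G)=1$ and $2/3$ otherwise. In the first case their bound is $O(\sqrt{T\log K}\log^2(KT))$ for every graph, a factor $\log^2(KT)$ above the Expert lower bound. It does not say which graphs are harder than others, or how much of the gap is caused by the SC. We answer both questions.

| Scenario, with $\alpha(G)=1$ | Upper bound | Lower bound |
|---|---|---|
| Every $G$, $T\ge\bar cK^{C}$ | $\sqrt{\bar cT\,\Gamma(G)}\,\log\log(4K)$ | $\sqrt{\bar cT\,\Gamma(G)}$ |
| Worst $G$ with $\mathrm{mas}(G)\le m$, $T\ge\bar cK^{C}$ | $\sqrt{\bar cT\log K\log(2m)}$ | same |
| Worst $G$, $T\ge\bar c\log K$ | $\sqrt{\bar cT\log K\log\big(2\min\{K,\frac{T}{\bar c\log K}\}\big)}$ | same |

*Table 1. Our bounds up to universal constants, with $\bar c=1+c$.*

### 1.1 Contributions

We introduce a parameter $\Gamma(G)$, which ranges from order $\log K$ to order $\log^2K$. We prove a lower bound in terms of it for every graph and every SC (Theorem 1).

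We then give two strategies for graphs with $\alpha(G)=1$. *Layered Duels* runs in polynomial time and has the optimal worst-case regret whenever $T/\bar c$ is at most polynomial in $K$ (Theorem 3). *Guarded Duels* covers longer horizons (Theorem 6). Its regret has no factor logarithmic in $T$, and is within $O(\log\log K)$ of the lower bound on each individual graph. Its guarantee passes through the minimax theorem, so we make no claim about its running time.

Together these results give Table 1. In particular, $\mathrm{mas}(G)$ enters the worst-case regret exactly through the factor $\sqrt{\log(2\,\mathrm{mas}(G))}$.

### 1.2 Related Work

Without SC, the PI setting is due to Mannor and Shamir (2011). For directed graphs, known upper bounds are $O(\sqrt{\mathrm{mas}(G)T\log K})$ (Alon et al., 2017), $O(\sqrt{\alpha T}\log(KT))$ (Alon et al., 2015) and $O(\sqrt{\alpha T\log^3K})$ (Zimmert and Lattimore, 2019). Kocák and Carpentier (2023) treat every graph and horizon up to polylogarithmic factors. Eldowa et al. (2023) and Chen et al. (2024) obtain sharp logarithmic factors for the worst undirected graph and for unions of cliques.

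With unit SC, the Expert rate remains $\sqrt{T\log K}$ (Geulen et al., 2010). The MAB rate becomes $\tilde\Theta(K^{1/3}T^{2/3})$ (Dekel et al., 2014), and Gan (2026) found its logarithmic factor. Arora et al. (2019) brought the domination number into the PI bound. They also noted an inaccuracy in the lower bound of Rangi and Franceschetti, which we do not use.

The closest work is Cesa-Bianchi et al. (2026). We take three ideas from it:

- loss saved by reacting to comparisons can pay for the variance of loss estimates;
- observers can be assigned greedily, as in a dominating set of a tournament;
- two actions can be compared by probes that stop when they cease to pay. Our Duel is their probing rule with a random initial credit.

Our Bayesian analysis follows Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Optimistic estimates go back to Auer et al. (2002). Our lower bound makes informative actions costly, as in Mannor and Shamir (2011), and compares a null instance with many planted ones, as in Chen et al. (2024).

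## 2 Problem Formulation

The player knows $T$, $c$ and a directed graph $G$ on $[K]$, $K\ge2$, that contains all self-loops. The adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance. After choosing $i_t$, the player sees $\ell_t(j)$ for every $j$ with $i_t\to j$. The minimax regret is

$$
R_T(G,c)=\inf_{\text{player}}\ \sup_{\ell_{1:T}}\ \mathbb E\Big[\sum_{t=1}^T\ell_t(i_t)+c\sum_{t=2}^T\mathbf 1(i_t\ne i_{t-1})\Big]-\min_{i}\sum_{t=1}^T\ell_t(i).
$$

We say that $a$ *observes* $j$ if $a\to j$, and write $\mathrm{In}(j)$ for the set of observers of $j$. The condition $\alpha(G)=1$ means that in each pair $a,b$, one action observes the other. We fix such an action $o(a,b)\in\{a,b\}$.

For a distribution $w$, we write $w|_S$ for $w$ conditioned on $S$. Inequalities between vectors are coordinatewise. The logarithm $\log$ has base two, $\bar c=1+c$, and $C$ is a positive universal constant that may change between occurrences.

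## 3 Lower Bound in PI setting with SC

We first relax acyclicity by allowing a few backward edges.

**Definition 3.1.** A sequence of distinct actions is *$d$-acyclic* if each member is observed by fewer than $d$ later members. The length of the longest one is $\mathrm{mas}_d(G)$. Thus $\mathrm{mas}_1(G)=\mathrm{mas}(G)$.

**Definition 3.2.** The *acyclic complexity* of $G$ is

$$
\Gamma(G)=\max_{d\in[K]}\ \log(2d)\,\log\frac{2\,\mathrm{mas}_d(G)}{d}.
$$

The choice $d=K$ gives $\Gamma(G)\ge\log(2K)$.

**Theorem 1.** *Let $G$ be any graph, $d\in[K]$ and $T\ge\bar c\log K$. Put $q=\min\{\mathrm{mas}_d(G)/d,\ T/(\bar c\log K)\}$. Then*

$$
R_T(G,c)\ge C^{-1}\sqrt{\bar cT\log(2d)\log(2q)}.
$$

*In particular, $R_T(G,c)\ge C^{-1}\sqrt{\bar cT\,\Gamma(G)}$ for $T\ge\bar cK^2$.*

For large $d$ and $q$, the proof uses the following adversary.

**Algorithm 1: Adversary's strategy**

1. Take a longest $d$-acyclic sequence. Delete the members that observe more than $2d$ earlier members; more than half remain. Call the last remaining member *safe*.
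2. Let $h=\lfloor\sqrt{q/8}\rfloor$. The first $2dh^2$ remaining members are the *candidates*. Split them, in order, into levels $1,\dots,h$ of equal size.
3. Let $\tau=\max\{1,\lfloor c/2\rfloor\}$. Form $N=\lfloor T/\tau\rfloor$ *stages* of $\tau$ rounds, with losses constant within each stage. Form $h$ *phases* of $\lfloor N/h\rfloor$ stages. Leftover rounds have zero loss.
4. In phase $k$, a candidate of level $l\ge k$ is *alive* and has depth $l-k+1$. The safe action has infinite depth, and all other actions have depth $1$.
5. Let $H=\sum_{r\le h}1/r$ and $\epsilon=\frac h{100}\sqrt{\ln d/(NH)}$. In stage $t$, let $\epsilon_t(a)$ be $\epsilon$ divided by the depth of $a$.
6. Under the null law $\mathbb Q$, stage losses are independent Bernoulli variables with means $\frac12+\epsilon_t(a)$. For a candidate $i$, the law $\mathbb P_i$ lowers the mean of $i$ to $\frac12-\epsilon_t(i)$ while $i$ is alive, and sets all losses to zero afterwards.

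The planted action gains an advantage on each of about $\log h$ scales of depth. Every action's excess loss is roughly proportional to the information it reveals, and about $\log d$ units of information are needed to find the planted action. These are the two factors in $\Gamma(G)$.

## 4 Algorithms in PI setting with SC

From now on $\alpha(G)=1$. It suffices to treat $c=1$. A smaller SC only helps, and for $c>1$, averaging groups of $\lceil c\rceil$ rounds gives

$$
R_T(G,c)\le\lceil c\rceil\,R_{\lceil T/\lceil c\rceil\rceil}(G,1).\tag{1}
$$

We divide time into *blocks* of $n$ rounds, where $n$ is a power of two, padding with zero losses if necessary. A block splits into consecutive *cells* of any length dividing $n$. We write $L_I(j)$ for the total loss of $j$ on an interval $I$, and $L(j)$ when $I$ is the block. The *cost* of an interval is the player's loss plus SC, always charging a switch in its first round.

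For every distribution $w$, set $U$ and $u>0$,

$$
w\{j\in U:\ w(\mathrm{In}(j)\cap U)\le u\}\le2u.\tag{2}
$$

Indeed, the set $S$ on the left satisfies $w(S)^2/2\le\sum_{j\in S}w_j\,w(\mathrm{In}(j)\cap S)\le u\,w(S)$.

Both algorithms are built from a routine for two actions.

**Algorithm 2: Duel$(a,b,B)$**

1. Name the actions so that $a\to b$. Draw $Y\ge0$ with $\mathbb P(Y>y)=2^{-y/B}$, and set $Z=(B-Y)^+$.
2. In each round, toss a coin that fails with probability $2^{-1/B}$. If $Z>0$ or the coin succeeds, play $a$ and set $Z\leftarrow(Z-\ell_t(a)+\ell_t(b))^+$. Otherwise play $b$.

Let $\psi_B(z)=\int_0^{|z|}\min\{y/B,1\}\,dy$. This function is convex and equals $z^2/(2B)$ for $|z|\le B$.

**Lemma 2.** *On an interval $I$, with $z=L_I(a)-L_I(b)$, the expected cost of Duel$(a,b,B)$ is at most*

$$
\frac{L_I(a)+L_I(b)}2-\max\Big\{\frac{\psi_B(z)}4,\ \frac{|z|}2-B\Big\}+4\Big(1+\frac{|I|}B\Big).
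$$

We call the subtracted term the *gain*. A duel between two random actions gains an amount proportional to the variance of their losses. Our first algorithm spends this gain on estimation.

**Algorithm 3: Layered Duels**

In each block, let $w_j$ be proportional to $\exp(\eta\sum\hat x_j)$, where the sum is over earlier blocks.

1. Set $V_0=[K]$, $u_r=w(V_r)$ and $V_{r+1}=\{j\in V_r: w(\mathrm{In}(j)\cap V_r)\le u_r/8\}$. Layer $r$ is $V_r\setminus V_{r+1}$. It is *active* if $u_r\ge4/n$.
2. For active $r$, let $\rho_r=w|_{V_r\setminus V_{r+2}}$ and $\pi_r=(\rho_r+\rho_0)/2$. Let $\sigma_r$ be the power of two in $(u_r/8,u_r/4]$.
3. Draw a uniform round of the block. Let $I_r$ be the dyadic sibling of the cell of length $\sigma_rn$ that contains it.
4. On $I_r$, with equal probability, either play one action $A\sim\pi_r$ throughout, or duel two independent samples of $\pi_r$ with $B=\sigma_rn$.
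5. Elsewhere play one independent action, drawn proportionally to $w-\sum_r\sigma_r\pi_r$.
6. For $j$ in an active layer $r$, set $\hat x_j=0$ if $I_r$ held a duel. Otherwise, with $I=I_r$, set
$$
\hat x_j=\frac2{\sigma_r\pi_r(A)}\,\mathbb E_{a,b}\big[\mathbf 1(a=A)(L_I(a)-L_I(j))+\mathbf 1(o(a,b)=A)(L_I(b)-L_I(a))\big],
$$
where $a\sim\rho_r|_{\mathrm{In}(j)}$ and $b\sim\rho_0$ are independent. In inactive layers set $\hat x_j=n$.

**Theorem 3.** *Let $\alpha(G)=1$ and $T\ge\bar c\log K$. With suitable $n$ and $\eta$, Layered Duels has regret at most*

$$
C\sqrt{\bar cT\log K\,\log\frac{2T}{\bar c\log K}}.
$$

Layered Duels pays for switches in every layer, even when an action is also revealed by many scattered observers. Using those observers is delicate. A player who rarely switches may miss a long run of small losses.

The second algorithm makes $O(1)$ switches in a block where the losses of its likely actions stay close. It treats large deviations separately: a stop-loss protects against bad runs, and one short inspection detects good ones.

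Both safeguards call *Rescue*, a label-efficient forecaster in the style of Cesa-Bianchi et al. (2005). In each remaining round of the block, with probability $n^{-1/3}$, Rescue explores a uniform action $i$ and records $\tilde\ell_t(i)=Kn^{1/3}\ell_t(i)$. All unrecorded entries of $\tilde\ell$ are zero. In the other rounds it plays a sample from exponential weights on $\tilde\ell$ with rate $n^{-2/3}$, redrawn only after an exploration.

Fix a distribution $w$. Let $\zeta=(200K)^{-2}$ and $M=20000$, and let $s$ be the power of two in $(\zeta^2n/2,\zeta^2n]$. We use the following objects.

- The *heavy* actions form $U=\{j:w_j\ge\zeta\}$. An action is *light* if $n^{-2}\le w_j<\zeta$, and *negligible* if $w_j<n^{-2}$.
- For $j\in U$, let $P_j=w(\mathrm{In}(j)\cap U)$. Call $j$ *core* if $P_j>1/8$, and *outer* otherwise. Let $\nu$ be $w$ conditioned on the core.
- Rates $\theta_j\in(0,1]$, $j\in U$, are *admissible* if $\sum_{j\in U}\theta_jw_j/P_j\le1$. Put $B_j=MnP_j/\theta_j$. For $j\notin U$, put $\theta_j=\sqrt{w_j}$.
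- For core $a$, let $\kappa_a$ be the point mass at $a$. For outer $a$, let $\kappa_a$ be $\nu$ conditioned on the actions that $a$ observes.
- Choose distributions $\mu_j$ on $\mathrm{In}(j)\cap U$ and $\rho$ on $U$ such that, for all $j\in U$,
$$
\mu_j\le2w/P_j,\qquad\sum_{k\in U}w_k\mu_k\le4w,\qquad\rho(\mathrm{In}(j))\ge\tfrac12.\tag{3}
$$
- Put $\xi_j=\sum_a\mu_j(a)\kappa_a$ and $\omega=\frac s{50n}(\rho+\mathrm{Unif}(U))$.

**Algorithm 4: One block of Guarded Duels**

Draw $b,b'\sim\nu$ independently. Independently of them, select one mode.

- **(A)** With probability $p_a$, for $a\in U$: draw $e\sim\kappa_a$ and play $a$. If the running loss of $a$ exceeds that of $e$ by more than $B_a$, finish with Rescue.
- **(B1)** With probability $w_j$, for outer $j$: run Duel$(j,b,B_j)$.
- **(B2)** With probability $w_j/50$, for $j\in U$: draw $e\sim\xi_j$ and run Duel$(e,b,B_j)$.
- **(B3)** With probability $1/50$: run Duel$(b',b,n)$.
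- **(C)** With probability $1/50$: play $r\sim\rho$ on a uniform cell $I$ of length $s$, and $b$ elsewhere. If $r$ observes two heavy actions whose totals on $I$ differ by more than $\zeta s$, raise an *alarm* and finish with Rescue.
- **(D)** With probability $1/50$: on a uniform cell of length $s$, duel two independent uniform heavy actions with $B=s$. Play $b$ elsewhere.
- **(E)** For light $j$, let $s_j$ be the power of two in $[n\sqrt{w_j},2n\sqrt{w_j})$. With probability $2nw_j/s_j$: on a uniform cell of length $s_j$, run Duel$(j,b,s_j)$, play $j$, or play $b$, with probabilities $\frac12,\frac14,\frac14$. Play $b$ elsewhere.

Here $p_a=w_a/2-\omega_a$ for outer $a$, and $p_a=\chi\nu_a-\omega_a-\frac1{100}\sum_{j\in U}w_j\xi_j(a)$ for core $a$. The scalar $\chi$ makes the mode probabilities sum to one.

**Lemma 4.** *There are universal $C,\varepsilon>0$ such that, for $n\ge K^C$ and admissible rates, Algorithm 4 is well defined. Its observations and random choices determine a vector $\hat x$ with $\theta_j|\hat x_j|\le Cn$ such that, for all losses and all $i\in[K]$,*

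$$
\mathbb E[\mathrm{cost}]-L(i)\le C+\mathbb E\Big[\hat x_i-\langle w,\hat x\rangle-\frac\varepsilon n\sum_jw_j\theta_j\hat x_j^2\Big].
$$

We take $w$ to be the posterior law of the best action. The graph then enters through a maximal inequality. It says that the best action can often become poorly observed only if $G$ has a long, nearly acyclic sequence.

**Lemma 5.** *Let $(w^t)$ be a finite martingale of distributions on $[K]$, and let $u,v>0$. Let $\tau_j$ be the first $t$ with $w^t_j\le v$ and $w^t(\mathrm{In}(j))\le u$. Put $y_j=w_j^{\tau_j}$, with $y_j=0$ if there is no such $t$. For every integer $1\le d\le2u/v$,*

$$
\beta(u,v):=\mathbb E\sum_jy_j\le\min\Big\{1,\ \frac{4u\,\mathrm{mas}_d(G)}d\Big\}.
$$

**Theorem 6.** *There is a universal $C$ such that, if $\alpha(G)=1$ and $T\ge\bar cK^C$, then*

$$
\text{(i)}\quad R_T(G,c)\le C\sqrt{\bar cT\,\Gamma(G)}\,\log\log(4K),
$$

$$
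\text{(ii)}\quad R_T(G,c)\le C\sqrt{\bar cT\log K\,\log(2\,\mathrm{mas}(G))}.
$$

## 5 Performance Evaluation

We compare the upper and lower bounds analytically on three families.

**Complete graph.** Here $\mathrm{mas}_d=d$, so $\Gamma=\log(2K)$. Theorems 1 and 6(ii) recover the Expert rate.

**Ordered groups.** Split the actions into $m$ nonempty groups of size at most $d=\lceil K/m\rceil$. Let each action observe its own group and all later groups. Then $\mathrm{mas}=m$ and $\mathrm{mas}_d=K$, so $\Gamma\ge C^{-1}\log K\log(2m)$ when $m\le\sqrt K$. The case $m=K$ is one-sided feedback. There $d=\lceil\sqrt K\rceil$ gives $\Gamma=\Theta(\log^2K)$.

**Random tournament.** A fixed sequence of $k\ge16d$ actions is $d$-acyclic with probability at most $e^{-k^2/C}$, by Hoeffding's inequality. A union bound gives $\mathrm{mas}_d\le16d+C\log K$ for all $d$, with probability tending to one. Hence $\Gamma=\Theta(\log K)$. At long horizons, almost every tournament is within $O(\log\log K)$ of full information.

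**Corollary 7.** *The following hold with universal constants for graphs with $\alpha(G)=1$.*

*(i) For $m\in[K]$ and $T\ge\bar cK^C$, the largest minimax regret subject to $\mathrm{mas}(G)\le m$ is $\Theta(\sqrt{\bar cT\log K\log(2m)})$.*

*(ii) For $T\ge\bar c\log K$, the largest minimax regret is*

$$
\Theta\Big(\sqrt{\bar cT\log K\,\log\big(2\min\{K,\ T/(\bar c\log K)\}\big)}\Big).
$$

*(iii) For every $G$ and $T\ge\bar cK^C$, the quantities $R_T(G,c)$ and $\sqrt{1+c}\,R_T(G,0)$ are within a factor $C\log\log(4K)$ of each other.*

For (i), apply Theorem 1 to $\min\{m,\lfloor\sqrt K\rfloor\}$ ordered groups, and use Theorem 6(ii). For (ii), apply Theorem 1 to one-sided feedback. The upper bound is Theorem 3 when $T\le\bar cK^C$, and Theorem 6(ii) otherwise. Part (iii) combines Theorems 1 and 6(i).

## 6 Conclusion

On graphs that keep the square-root rate under SC, the long-horizon regret is governed by nearly acyclic subgraphs. Up to a doubly logarithmic factor, the SC only rescales it. The worst-case rates are determined up to constants.

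Three questions remain. The first is a characterization of each graph without the factor $\log\log K$. The second is a polynomial-time strategy attaining Theorem 6. The third is the behaviour of individual graphs below its horizon threshold, whose exponent we have not optimized.

## References

- Alon, Cesa-Bianchi, Dekel, Koren (2015). Online learning with feedback graphs: beyond bandits. *COLT*.
- Alon, Cesa-Bianchi, Gentile, Mannor, Mansour, Shamir (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*
- Arora, Marinov, Mohri (2019). Bandits with feedback graphs and switching costs. *NeurIPS*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, Koren (2026). The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851.
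- Cesa-Bianchi, Lugosi, Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*.
- Chen, He, Zhang (2024). On interpolating experts and multi-armed bandits. *ICML*.
- Dekel, Ding, Koren, Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- Eldowa, Esposito, Cesari, Cesa-Bianchi (2023). On the minimax regret for online learning with feedback graphs. *NeurIPS*.
- Fisher, Ryan (1992). Optimal strategies for a generalized "scissors, paper, and stone" game. *Amer. Math. Monthly*.
- Gan (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
- Geulen, Vöcking, Winkler (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- Kocák, Carpentier (2023). Online learning with feedback graphs: the true shape of regret. *ICML*.
- Lattimore, Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
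- Mannor, Shamir (2011). From bandits to experts: on the value of side-observations. *NeurIPS*.
- Rangi, Franceschetti (2019). Online learning with feedback graphs and switching costs. *AISTATS*; arXiv:1810.09666.
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Zimmert, Lattimore (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## A Proof of Theorem 1

**Removing the SC.** Keep the losses constant within stages. A switch strictly inside a stage is possible only if $\tau\ge2$, and then it costs $c\ge2\tau$. So $R_T(G,c)/\tau$ is at least the minimax regret of the following $N$-stage game without SC. The player chooses $A_t$, suffers its loss, receives its feedback, and may then pay $1$ to see the remaining losses of the stage.

Fix a player in this game, with worst-case regret $R$. Since $\bar c/5\le\tau\le\bar c$, it suffices to show $R\ge C^{-1}\sqrt{N\log(2d)\log(2q)}$.

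We have $N\ge\lfloor\log K\rfloor$, so the classical Expert bound gives $R\ge C^{-1}\sqrt{N\log K}$. To see it, use $\lfloor\log K\rfloor$ equal periods. In period $k$, give complementary fair-coin losses to the actions according to their $k$-th bit, and apply Khintchine's inequality.

This bound suffices if $d$ or $q$ is below a universal constant, so assume both are large. Then $h^2\ln d\le N$, so $\epsilon\le1/100$. Also $H\ge C^{-1}\log(2q)$. Put

$$
\Lambda=\epsilon NH/h=\tfrac1{100}\sqrt{NH\ln d},
$$

and suppose for contradiction that $R\le\Lambda/20$. Comparing with the safe action under $\mathbb Q$ gives

$$
\Pi:=\mathbb E_{\mathbb Q}\sum_t\big(\epsilon_t(A_t)+\mathbf 1(\text{the player pays in stage }t)\big)\le\Lambda/20.
$$

**Likelihood ratios.** Split each level into $h$ sets of size $2d$. For each candidate and for the safe action, also take the set of earlier candidates that it observes. Call all these sets *bundles*. Each has at most $2d$ members, and each candidate lies in at most $d$ bundles.

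View a stage as two steps: the feedback, then the optional purchase. Let $Z(i)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb Q$ for the observations, frozen after the last stage in which $i$ is alive. Under $\mathbb Q$, the factors multiplying the different $Z(i)$ in one step are conditionally independent, have mean one, and are at most $3$.

Let $Y(i)\le3\sqrt d$ be $Z(i)$ stopped when it first exceeds $\sqrt d$. For a bundle $J$, the product $\prod_{i\in J}\big(1+Y(i)/(3\sqrt d)\big)$ is a nonnegative martingale, with initial value at most $e^{2\sqrt d/3}$. Since $1+x\ge2^x$ on $[0,1]$, the maximal inequality gives

$$
\mathbb Q\Big(\sum_{i\in J}Y(i)>6d\text{ at some step}\Big)\le e^{2\sqrt d/3}\,2^{-2\sqrt d}\le e^{-\sqrt d/2}.
$$

Call $i$ *exposed* once $Z(i)>\sqrt d$, or once a bundle containing $i$ has $Y$-sum above $6d$. Let $F_i$ be the event that this happens while $i$ is alive. For large $d$,

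$$
\mathbb Q(F_i)\le d^{-1/2}+de^{-\sqrt d/2}\le d^{-1/3}.
$$

**Information.** Let $\mathrm{KL}_i$ be the relative entropy of $\mathbb P_i$ with respect to $\mathbb Q$, on the history stopped when $i$ is exposed or ceases to be alive. One observation of $i$ has relative entropy at most $22\epsilon_t(i)^2$. The chain rule and a change of measure give

$$
\sum_i\mathrm{KL}_i\le22\,\mathbb E_{\mathbb Q}\sum_{\text{steps}}\ \sum_iZ(i)\,\epsilon_t(i)^2.
$$

The inner sum runs over the alive, unexposed candidates revealed in the step, and $Z(i)$ is taken before the step.

The unexposed members of a bundle have total $Z$ at most $6d$. An action $a$ of depth $r$ reveals only alive candidates of depth at least $r$, apart from one bundle. Its inner sum is therefore at most

$$
6dh\sum_{r'\ge r}\frac{\epsilon^2}{r'^2}+6d\epsilon^2\le12dh\,\epsilon\,\epsilon_t(a)+6d\epsilon^2.
$$

A purchase contributes at most $12dh\epsilon^2$. Averaging over the $2dh^2$ candidates,

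$$
\operatorname{avg}_i\mathrm{KL}_i\le\frac{132\,\epsilon\Pi}h+\frac{66\,\epsilon^2N}{h^2}\le\frac{73}{10^4}\ln d.
$$

Data processing gives $\mathbb P_i(F_i)\cdot\frac13\ln d\le\mathrm{KL}_i+\ln2$. Hence $\operatorname{avg}_i\mathbb P_i(F_i)\le1/32$ for large $d$.

**Regret.** Summing over the stages in which $i$ is alive,

$$
R\ge\sum_t\epsilon_t(i)-2\,\mathbb E_{\mathbb P_i}\sum_t\epsilon_t(i)\mathbf 1(A_t=i).
$$

For a candidate of level $l$, the first sum is $\lfloor N/h\rfloor\,\e\sum_{r\le l}1/r$ with $\e=\epsilon$. It lies between $\frac l{2h}\Lambda$ and $\Lambda$, so its average is at least $\Lambda/4$.

The events $F_i$ contribute at most $\Lambda/16$ to the average subtracted term. Before exposure we have $Z(i)\le\sqrt d$, so the rest contributes at most $2\sqrt d\,\Pi/(2dh^2)\le\Lambda/20$. Thus

$$
R\ge\big(\tfrac14-\tfrac1{16}-\tfr{20}\big)\Lambda>\Lambda/20,
$$

a contradiction. ∎

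## B Proof of Lemma 2

Let $\delta_t=\ell_t(a)-\ell_t(b)$, with partial sums $S_t$ over $I$. We claim that

$$
\mathbb P(Z_t\le y)\le2^{(y+S_t-B)/B}\qquad\text{for all }y\ge0.
$$

This holds initially. If $y+\delta_t\ge0$, then $Z_t\le y$ implies $Z_{t-1}\le y+\delta_t$. Otherwise it implies that $Z_{t-1}=0$ and the coin fails, which has probability at most $2^{(S_{t-1}-1-B)/B}$. Since $y+\delta_t\ge-1$, the induction closes in both cases. So the final credit stochastically dominates $(B-z-Y)^+$.

The expected number of stints on $a$ is at most $1+|I|/B$. The loss in excess of $L_I(b)$ is at most the initial credit, minus the final credit, plus one per stint. Each stint uses at most two switches. The expected cost is therefore at most $L_I(b)+4(1+|I|/B)$ plus

$$
\mathbb E(B-Y)^+-\mathbb E(B-z-Y)^+=\frac z2-\int_0^z\Big(\min\{1,2^{y/B-1}\}-\frac12\Big)dy.
$$

The integrand has the sign of $y$ and magnitude at least $\frac14\min\{|y|/B,1\}$. On each half-line, the difference between $\frac12$ and this magnitude integrates to at most $B$. These two facts give the two lower bounds on the gain. ∎

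## C Proof of Theorem 3

**The algorithm is well defined.** By (2), $u_{r+1}\le u_r/4$. Hence the $\sigma_r$ strictly decrease and the cells $I_r$ are disjoint. Each $I_r$ is uniform among the cells of its length.

We have $\rho_r\le2w/u_r$, and each action lies in the support of at most two of the $\rho_r$. This gives $\sum_r\sigma_r\pi_r\le(\frac12+\frac13)w$.

For $j$ in layer $r$, we have $\rho_r(\mathrm{In}(j))\ge\frac18-\frac1{16}$. So $\rho_r|_{\mathrm{In}(j)}\le32\pi_r$. Every difference in step 6 is visible from $A$.

**One block.** Let $x_j=\langle\rho_0,L\rangle-L(j)$, where $\rho_0=w|_{V_0\setminus V_2}$. Let $\mathcal V_r=\sum_I\mathrm{Var}_{\pi_r}(L_I)$, summed over the cells of length $\sigma_rn$. There are $O(\log(2n))$ active layers, so Lemma 2 gives

$$
\mathbb E[\mathrm{cost}]\le\langle w,L\rangle-\frac1{8n}\sum_r\mathcal V_r+C\log(2n).
$$

For $j$ in an active layer, $\mathbb E\hat x_j=x_j$. Moreover $\mathbb P(a=A)+\mathbb P(o(a,b)=A)\le66\pi_r(A)$ for each fixed $A$. Hence $|\hat x_j|\le132n$, and by Cauchy–Schwarz,

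$$
\mathbb E\hat x_j^2\le\frac C{\sigma_r}\sum_I\Big[\big(L_I(j)-\langle\pi_r,L_I\rangle\big)^2+\mathrm{Var}_{\pi_r}(L_I)\Big].
$$

On layer $r$ we have $w_j\le16\sigma_r\pi_r(j)$, so this layer contributes at most $C\mathcal V_r$ to $\sum_jw_j\mathbb E\hat x_j^2$. The inactive layers have total weight below $4/n$ and satisfy $\hat x_j\ge x_j$.

Take $\eta=\varepsilon/n$ for a small universal $\varepsilon$. Since $\langle w,L\rangle-L(i)=x_i-\langle w,x\rangle$, we obtain

$$
\mathbb E[\mathrm{cost}]-L(i)\le\mathbb E\Big[\hat x_i-\langle w,\hat x\rangle-\eta\sum_jw_j\hat x_j^2\Big]+C\log(2n).
$$

**Summation.** As $\eta|\hat x_j|\le1$, the usual exponential-weights argument bounds the sum of the brackets over all blocks by $(\ln K)/\eta$. The regret is thus at most $C(n\log K+\lceil T/n\rceil\log(2n))$. Choose $n$ within a factor two of $\sqrt{y\log(2y)}$, where $y=T/\log K$, and apply (1). ∎

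## D Proof of Lemma 4

**Step 1: the objects exist.** By (2), the outer actions have weight at most $1/4$. The actions outside $U$ have weight at most $1/200$. So $w\le\nu\le2w$ on the core.

An outer action $a$ fails to observe $\nu$-mass at most $2P_a\le1/4$. Hence

$$
\kappa_a\le2\nu,\qquad\langle\kappa_a-\nu,L\rangle\le2P_an\le B_a.\tag{4}
$$

For every distribution $\pi$ on $U$, we have $\sum_j\pi_j\pi(\mathrm{In}(j))\ge1/2$. The minimax theorem therefore provides $\rho$, as in the tournament game of Fisher and Ryan (1992).

Among distributions $\mu_j\le2w/P_j$ on $\mathrm{In}(j)\cap U$, minimize $\sum_aw_a\lambda_a^2$, where $\lambda_a=\sum_jw_j\mu_j(a)/w_a$. Let $S$ be the set where $\lambda$ is largest. If $\mu_j(S)>0$, then $\mu_j$ attains its upper bound on all of $(\mathrm{In}(j)\cap U)\setminus S$, which forces $P_j\le2w(S)$. By (2), $w(S)\max\lambda\le4w(S)$. This proves (3). It also gives $\xi_j\le\mu_j+2\nu$ and $\sum_jw_j\xi_j\le6\nu$.

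The modes other than (A) with core $a$ have total probability at most $\frac38+\frac4{50}+\frac1{100}$. So $\chi\ge1/2$, and $p_a\ge w_a/4$ on all of $U$.

**Step 2: Rescue.** Its estimates are unbiased, with second moment at most $Kn^{1/3}$ per round. The exponential-weights bound, together with a charge of $3$ per exploration, shows that its expected cost exceeds the best remaining total by at most $CKn^{2/3}$. It also estimates each remaining total with expected absolute error at most $\sqrt Kn^{2/3}$.

Let $W=1$ if, on some cell of length $s$, the totals of two heavy actions differ by more than $\zeta s$. Let $W=0$ otherwise. If $W=0$, no alarm occurs, and all running differences between heavy actions stay within $2\zeta n<B_a$. So Rescue is called only if $W=1$. We write $\mathcal E$ for any quantity of size at most $K^Cn^{2/3}W$.

**Step 3: the cost.** Put $\bar L=\langle\nu,L\rangle$ and $x_j=\bar L-L(j)$, so that $\langle\nu,x\rangle=0$. Let $L^{I}$ denote the totals over the rounds after cell $I$. Define

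$$
g_j(z)=\min\{z^2/B_j,\,B_j\},\qquad\mathcal H=\sum_{j\in U}w_j\,\mathbb E_{e\sim\xi_j}\psi_{B_j}(x_e),\qquad\mathcal V=\frac1n\,\mathbb E_{b\sim\nu}x_b^2,
$$

$$
\mathcal G=\mathbb E\Big[\mathbf 1(\text{alarm})\big(\langle\nu,L^I\rangle-\min_iL^I(i)\big)\Big],\qquad\Sigma_j=\sum_{|I|=s_j}\mathbb E_{b\sim\nu}\big(L_I(b)-L_I(j)\big)^2.
$$

Subtract $\bar L$ from the cost of each mode. In each duel, separate the average loss from the gain. The additive terms of Lemma 2 and the remaining switches total at most $C$, because admissibility gives

$$
\sum_{j\in U}\frac{w_j}{B_j}\le\frac1{Mn}.\tag{5}
$$

By the choice of $p$, the linear terms of the core actions add up to a multiple of $\langle\nu,x\rangle=0$. The linear term of a light action $j$ is $-w_jx_j$.

Lemma 2 and Jensen's inequality show that modes (B2), (B3) and (D) save at least $\mathcal H/200$, $\mathcal V/200$ and $K^{-C}nW$ respectively. Mode (E) saves at least $\sqrt{w_j}\,\Sigma_j/(16n)$ for each light $j$. Mode (C) saves at least $\mathcal G-\mathcal E$.

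It remains to treat an outer action $j$. Write $t=-x_j$ and $B=B_j$. By the stopping rule and (4), mode (A) with $a=j$ costs at most $\bar L+\min\{t,2B\}+C+\mathcal E$. The terms of $j$ from (A), (B1), (C) and (D) therefore total at most

$$
\Big(\frac{w_j}2-\omega_j\Big)\min\{t,2B\}+\omega_jt+w_j\Big(\frac t2-\max\Big\{\frac{\psi_B(t)}4,\frac{|t|}2-B\Big\}\Big).
$$

For $t\le4B$, this is at most $w_j(t-g_j(t)/8)$, since $g_j\le2\psi_B$. For $t>4B$, it is at most $3w_jB$, since $\omega_jn\le\zeta^2n\le w_jB$. Altogether,

$$
\begin{aligned}
\mathbb E[\mathrm{cost}]-\bar L\le{}&C+\mathcal E-K^{-C}nW-\frac{\mathcal H+\mathcal V}{200}-\mathcal G\\
&-\sum_{j\text{ outer}}w_j\Big(\max\{x_j,-4B_j\}+\frac{g_j(x_j)}8\Big)-\sum_{j\text{ light}}\Big(w_jx_j+\frac{\sqrt{w_j}\,\Sigma_j}{16n}\Big).
\end{aligned}\tag{6}
$$

**Step 4: the estimates.** For negligible $j$, set $\hat x_j=n$. These actions have total weight at most $K/n^2\le1/n$.

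For light $j$, set $\hat x_j=\frac2{w_j}(L_I(b)-L_I(j))$ if its mode (E) chooses to play $o(j,b)$ on cell $I$. Set it to zero otherwise. For each cell this event has probability $w_j/2$, so

$$
\mathbb E\hat x_j=x_j,\qquad\theta_j|\hat x_j|\le4n,\qquad w_j\theta_j\,\mathbb E\hat x_j^2=2\sqrt{w_j}\,\Sigma_j.\tag{7}
$$

For heavy $j$, first suppose that Rescue reveals all remaining totals exactly. Let $\phi_j$ be the projection onto $[-MB_j,(M+1)B_j]$. Take auxiliary variables $a\sim\mu_j$, $e\sim\kappa_a$ and, independently, $b\sim\nu$. Put

$$
z=L(e)-L(j),\qquad z'=L(b)-L(e),\qquad v=z+z'=x_j-x_b.
$$

The difference $z$ is visible from $a$, and $z'$ is visible from $o(e,b)$. Define

$$
\hat y_j=\frac1{p_A}\,\mathbb E_{a,e,b}\big[\mathbf 1(a=A)\phi_j(z)+\mathbf 1(o(e,b)=A)\phi_j(z')\big]\quad\text{in mode (A) with action }A,
$$

$$
\hat z_j=400n\ \mathbb E_b\min\Big\{1,\frac{2(L^I(b)-L^I(j))^+}{B_j}\Big\}\quad\text{after an alarm on cell }I.
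$$

Each is zero in all other cases. Set $\hat x_j=\hat y_j+\hat z_j$.

By Step 1, $\mathbb P(a=A)+\mathbb P(o(e,b)=A)\le40p_A/P_j$ for each fixed $A$. Hence $\theta_j|\hat x_j|\le Cn$, and

$$
\mathbb E\hat y_j=\mathbb E[\phi_j(z)+\phi_j(z')],\qquad\mathbb E\hat y_j^2\le\frac{40}{P_j}\,\mathbb E[\phi_j(z)^2+\phi_j(z')^2].\tag{8}
$$

**Step 5: the estimates are optimistic.** Write $B=B_j$. If neither $z$ nor $z'$ exceeds $(M+1)B$, then $\phi_j(z)+\phi_j(z')\ge v$. Otherwise this sum is at least $B$. So $\mathbb E\hat y_j\ge\mathbb E\min\{v,B\}$.

Now fix $b$ with $v>B$. Consider the longest initial run of cells of length $s$ that all satisfy $L^I(b)-L^I(j)\ge v/2$. These cells contribute at least $v/2-s$ to $v$. Those contributing at most $3\zeta s$ each account for at most $3\zeta n$. Since $s+3\zeta n\le B/4$, at least $v/(4s)$ cells of the run have $L_I(b)-L_I(j)>3\zeta s$.

On such a cell, either every heavy observer of $b$ raises the alarm, or every heavy observer of $j$ does. Otherwise there are silent $r\to b$ and $r'\to j$. One of $r,r'$ observes the other, and the triangle inequality gives $|L_I(b)-L_I(j)|\le3\zeta s$.

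By (3), inspecting such a cell raises the alarm with probability at least $1/2$. Therefore

$$
\mathbb E\hat z_j\ge400n\cdot\frac1{50}\cdot\frac sn\cdot\frac12\ \mathbb E_b\Big[\frac v{4s}\mathbf 1(v>B)\Big]=\mathbb E[v\,\mathbf 1(v>B)].
$$

Thus $\mathbb E\hat x_j\ge\mathbb Ev=x_j$. By Step 4, this holds for light and negligible actions too.

**Step 6: the savings pay for the estimates.** For core $j$ we have $B_j\ge n$, so nothing is projected and $\mathbb E\hat y_j=x_j$. For outer $j$, we claim that

$$
\phi_j(z)+\phi_j(z')\le\max\{v,-5B\}+6B\,\mathbf 1(|z'|>MB/2).
$$

If neither argument is below $-MB$, the left side is at most $v$. Otherwise it is at most $B$, and it is at most $-MB/2$ if also $|z'|\le MB/2$. This proves the claim.

Next use $z'=x_e-x_b$ and $\max\{v,-5B\}\le\max\{x_j,-4B\}-x_b+(x_b-B)^+$. Also,

$$
6B\,\mathbf 1(|x_e|>MB/4)\le\tfrac{48}M\psi_B(x_e),\qquad(x_b-B)^++6B\,\mathbf 1(|x_b|>MB/4)\le x_b^2/B.
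$$

Averaging and applying (5), we get

$$
\sum_{j\in U}w_j\,\mathbb E\hat y_j\le\sum_{j\text{ outer}}w_j\max\{x_j,-4B_j\}+\frac{48}M\mathcal H+\frac1M\mathcal V.\tag{9}
$$

Since $\mathbb E_b(L^I(b)-L^I(j))^+\le\langle\nu,L^I\rangle-\min_iL^I(i)$, inequality (5) also gives

$$
\sum_{j\in U}w_j\,\mathbb E\hat z_j\le\frac{800}M\mathcal G.\tag{10}
$$

For the second moments, note that $\phi_j(y)^2\le(M+1)^2B_jg_j(y)$ and $g_j(y+y')\le2g_j(y)+2g_j(y')$. By (8),

$$
\frac{\theta_j}n\,\mathbb E\hat y_j^2\le C\,\mathbb E[g_j(x_j)+g_j(x_e)+g_j(x_b)].
$$

We also have $\hat z_j\le400n$, and $w_jg_j(x_j)\le\nu_jx_j^2/n$ on the core. Hence

$$
\frac1n\sum_{j\in U}w_j\theta_j\,\mathbb E\hat x_j^2\le C\Big(\sum_{j\text{ outer}}w_jg_j(x_j)+\mathcal H+\mathcal V+\mathcal G\Big).\tag{11}
$$

Since $M=20000$, (9) and (10) use at most half of the savings in $\mathcal H$, $\mathcal V$ and $\mathcal G$ in (6). For a small universal $\varepsilon$, the remaining savings cover $\varepsilon$ times the second moments in (7) and (11). With Step 5 and $\bar L-L(i)=x_i$, this proves the inequality of the lemma with an extra term $\mathcal E-K^{-C}nW$ on the right.

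**Step 7: removing the idealization.** Replace the exact remaining totals by the estimates of Rescue. The heavy estimates are $K^C$-Lipschitz in these totals, and they keep their range bounds. On that range, $\theta_j\hat x_j^2/n$ is $C$-Lipschitz in $\hat x_j$. By Step 2, the right side of the inequality changes by at most $\mathcal E$.

Finally, $\mathcal E\le K^{-C}nW$ once $n$ exceeds a sufficiently large fixed power of $K$. ∎

## E Proof of Lemma 5

Optional stopping gives $\mathbb Ey_j\le\mathbb Ew_j^1$, so $\beta\le1$. It also shows that, given the history at a finite $\tau_j$, the expectation of $y_a\mathbf 1(\tau_a\ge\tau_j)$ is at most $w_a^{\tau_j}$. Therefore

$$
\mathbb E\sum_jy_j\sum_{a\in\mathrm{In}(j),\ \tau_a\ge\tau_j}y_a\le u\beta.
$$

Given the whole path, keep each $j$ independently with probability $dy_j/(2u)$. This is at most $1$ because $y_j\le v$. Order the kept actions by $\tau_j$.

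The expected number of kept actions is $d\beta/(2u)$. The expected number of edges from a later kept action to an earlier one is at most $d^2\beta/(4u)$. Delete every action with at least $d$ later observers. What remains is $d$-acyclic and has expected length at least $d\beta/(4u)$. ∎

## F Proof of Theorem 6

By (1), take $c=1$. We may assume binary losses, because the player can round observed losses independently and without bias. The game is then finite. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on loss sequences.

Let $X$ be the best action. In each block, run Algorithm 4 with $w$ equal to the posterior law of $X$. Let $w'$ be the posterior after the block, and put $\Delta_j=\sqrt{w'_j}-\sqrt{w_j}$. Coordinates with $w_j=0$ stay zero and are omitted.

**Regret and posterior movement.** We have $\mathbb E\hat x_X=\mathbb E\langle w',\hat x\rangle$ and $w'_j-w_j=\Delta_j^2+2\sqrt{w_j}\Delta_j$. The range bound on $\hat x$ and the AM–GM inequality give

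$$
(w'_j-w_j)\hat x_j-\frac\varepsilon nw_j\theta_j\hat x_j^2\le Cn\,\frac{\Delta_j^2}{\theta_j}.
$$

By Lemma 4, the expected regret is therefore at most

$$
C\lceil T/n\rceil+Cn\Psi,\qquad\Psi=\mathbb E\sum_{\text{blocks}}\sum_j\frac{\Delta_j^2}{\theta_j}.\tag{12}
$$

**Actions outside $U$.** Here $\theta_j=\sqrt{w_j}$. Conditionally on the past,

$$
\mathbb E\Delta_j^2/\sqrt{w_j}=2\big(\sqrt{w_j}-\mathbb E\sqrt{w'_j}\big)\ge0.
$$

Telescope from the first block with $w_j<\zeta$. These actions contribute at most $2K\sqrt\zeta\le1$ to $\Psi$.

**Heavy actions.** Define integers $0\le r_j\le k_j\le k_0:=\lfloor\log(1/\zeta)\rfloor$ by

$$
2^{-k_j-1}<w_j\le2^{-k_j},\qquad2^{-r_j-1}<P_j\le2^{-r_j}.
$$

Let $F$ be positive and nondecreasing, with $\sum_{r=0}^{k_0}1/F(r)\le1/4$, and set $\theta_j=1/F(r_j)$. By (2), each value of $r_j$ contributes at most $4$ to $\sum_jw_j/P_j$. So these rates are admissible.

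If $r_j\ge r$, then $w(\mathrm{In}(j))\le P_j+K\zeta\le2\sqrt{P_j}\le2^{1-r/2}$. Put $\beta_{r,k}=\beta(2^{1-r/2},2^{-k})$. We claim that

$$
\mathbb E\sum_{\text{blocks}}\sum_{j\in U}\Delta_j^2\,\mathbf 1(k_j=k,\ r_j\ge r)\le8\beta_{r,k}.\tag{13}
$$

Let $v=2^{-k}$ and $f(x)=vx/(v+x)$. This function is concave and satisfies $0\le f(x)\le x$. For $v/2<x\le v$ and $y\ge0$,

$$
f(x)+f'(x)(y-x)-f(y)=\frac{v^2(y-x)^2}{(v+x)^2(v+y)}\ge\frac{(\sqrt y-\sqrt x)^2}8.
$$

Telescoping the supermartingale $f(w_j)$ from the time $\tau_j$ of Lemma 5 proves (13). With $F(-1)=0$, it follows that

$$
\Psi\le1+8\sum_{k=0}^{k_0}\sum_{r=0}^k\big(F(r)-F(r-1)\big)\beta_{r,k}.
$$

**Part (i).** Take $F(r)=C(r+1)\log\log(4K)$. For $r\le k$, Lemma 5 applies with $d=\lceil2^{k/2}\rceil$. By Definition 3.2, $\mathrm{mas}_d/d\le2^{2\Gamma/(k+1)}$; this is also true for $d>K$. Hence

$$
\sum_{r\le k}\beta_{r,k}\le\sum_{r\ge0}\min\big\{1,\ 8\cdot2^{2\Gamma/(k+1)-r/2}\big\}\le C\Big(1+\frac\Gamma{k+1}\Big).
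$$

Since $k_0\le C\log K\le C\Gamma$, summing over $k$ gives $\Psi\le C\,\Gamma\,(\log\log(4K))^2$.

**Part (ii).** Let $m=\mathrm{mas}(G)$ and $F(r)=C\log(2m)\max\{1,2^{r/4}/\sqrt m\}$. Lemma 5 with $d=1$ gives $\beta_{r,k}\le\min\{1,8m2^{-r/2}\}$. For each $k$, the inner sum is at most

$$
F(0)+\sum_{r:\ 2^{r/2}>m}8m2^{-r/2}F(r)\le C\log(2m).
$$

So $\Psi\le C\log K\log(2m)$.

In either case, let $\Psi_0$ be the bound obtained. It depends on neither $n$ nor the prior. Choose $n$ within a factor two of $\sqrt{T/\Psi_0}$. When $T$ exceeds a sufficiently large fixed power of $K$, this $n$ meets the requirement of Lemma 4, and (12) is at most $C\sqrt{T\Psi_0}$. Applying (1) completes the proof. ∎
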